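# Adaptive model predictive control of traffic signals with a load-independent stability gain and no prior parameter bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study signal control of a deterministic point-queue network with unknown demand, saturation flow rates and turn ratios. Li and Savla proposed an adaptive model predictive controller (MPC) that uses prior bounds on these unknowns and aims at practical stability under constant demand below capacity. We give an adaptive one-step MPC that needs no prior bounds. It is input-to-state stable for time-varying demand that keeps a margin from capacity, with no offset and with a linear gain that is independent of the margin. For an arbitrary demand sequence, its peak queue is within a constant factor of that of the best clairvoyant controller. We assume that the parameters are constant, queues are measured exactly, all traffic eventually leaves, every movement is served by some phase, and every internal link can be blocked by some phase. Learning takes at most two steps per internal link. Our bound on the gain grows at least exponentially with the size of one intersection. For fixed intersection types, it is linear in the number of links and quadratic in a routing constant. An example shows that, under the same assumptions, the earlier MPC and max-pressure control can diverge at arbitrarily small demand.

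## I. Introduction

Urban signals face demand that changes through the day and at times exceeds capacity. The saturation flow rates and turn ratios that determine this capacity are rarely known. A useful guarantee should therefore depend neither on steady demand nor on a calibrated model.

Feedback designs come mainly from queuing theory or from optimal control. Max-pressure control [1], [2], surveyed in [3], needs the network parameters but not the demand. Proportional allocation [4], [5] needs neither, and its maximal-throughput guarantee concerns constant demand in continuous time. Li and Savla [6] take the optimal control route. They identify the parameters from prior bounds and then apply a one-step MPC. Their main theorem asserts input-to-state *practical* stability for each constant demand strictly below capacity. The estimate contains an offset, and its proof uses a drift margin that vanishes at capacity.

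Finer guarantees are known in related models. Sharifnassab, Tsitsiklis and Golestani [7] bound the distance between a max-weight network and a constant-rate fluid solution by the cumulative fluctuation of the arrivals, plus a constant. This covers critical load, but requires known parameters and schedules closed under taking subsets. Bounds for general adversarial or nonstationary arrivals [8]–[12] deteriorate as the margin vanishes or the horizon grows. Critical adversarial load has been handled for particular routing and load-balancing models [13], [14]. Peak queues have been compared with an offline optimum for a single server [15].

Our aim is an estimate that holds uniformly up to capacity, for time-varying demand and given phases, when nothing is known about the parameters. The paper makes three contributions, all in the model of [6] and under Assumption 1 below.

First, we learn what the controller needs in at most $2|\mathcal L_{\rm int}|$ exploration steps, where $\mathcal L_{\rm int}$ is the set of internal links. This number does not depend on the state or the demand.

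Second, we design a convex one-step MPC that is input-to-state stable with a load-independent linear gain. Its peak queue is also within a constant factor of the clairvoyant optimum for every demand sequence. We know of no earlier controller with either property when both saturation flows and routing are unknown.

Third, we show that the main theorem of [6], which is stated for arbitrary phases, needs an extra hypothesis. Our theorem covers the network on which it fails.

Some ingredients are borrowed. Workloads and safety stocks are standard in network control [16], and a quadratic one-step rule for single-hop queues is studied in [11]. Lemma 1 adapts a construction from the theory of polyhedral Skorokhod maps [17]–[19], and is related to the perceptron cycling theorem [20]. The new ingredient is an adaptive threshold on the workload. It reduces the network to isolated intersections without any knowledge of the saturation flows.

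We use the following notation. Vector inequalities, $\min$, $\max$ and $[\cdot]^+=\max\{\cdot,0\}$ act componentwise, and $\mathbf 1$ is the all-ones vector. The maximum norm and its induced matrix norm are written $\|\cdot\|$, and the Euclidean norm is written $|\cdot|_2$.

## II. Problem Formulation

A finite network has entry, internal and exit links, and each internal link joins two distinct nodes. A *movement* $e=(i,j)$ leads from an entry or internal link $i$ to a link $j$ through a node. It has a queue $x_e\ge0$, a saturation flow rate $C_e>0$ and a turn ratio $R_{ij}\ge0$, with $\sum_jR_{ij}=1$.

Each node has a list of *phases*. Phase $l$ is a set of movements at that node, with indicator vector $S^l$. A control $u\in\mathcal U$ assigns to each node a probability vector over its phases, and $S(u)=\sum_lu_lS^l$. We write $CS(u)$ for the componentwise product and $u^\circ$ for the uniform split at every node. Let $m$ bound both the number of movements and the number of phases at any node.

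Define $P_{(i,j),(k,i)}=R_{ij}$ for internal links $i$, with all other entries zero. Given entry demands $\lambda_i(t)\ge0$, let $d_{ij}(t)=R_{ij}\lambda_i(t)$ on entry links and $d_{ij}(t)=0$ otherwise. The dynamics of [2], [6] are

$$x(t+1)=x(t)-z(t)+Pz(t)+d(t),\qquad z(t)=\min\{x(t),CS(u(t))\}. \tag{1}$$

**Assumption 1.**

1. The spectral radius of $P$ is less than one.
2. Every movement belongs to some phase.
3. For every internal link $i$, some phase at its start node contains no movement into $i$.

*Remark 1.* The first condition says that all traffic eventually leaves. The other two are taken from [6, Assumption 1]. We do not use the bounds on $C$, $R$ and $\lambda$ of [6, Assumption 2].

Put $G=(I-P)^{-1}=\sum_{k\ge0}P^k$, $g=\|G\|\ge1$ and $a(t)=Gd(t)$. The vector $a$ is the flow that the demand induces on the movements. The feasible set of [6] and its closure are

$$\Lambda=\{\lambda\ge0: a<CS(u)\text{ for some }u\in\mathcal U\},\qquad \bar\Lambda=\{\lambda\ge0: a\le CS(u)\text{ for some }u\in\mathcal U\}.$$

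Since $S(u^\circ)\ge\mathbf 1/m$, we have $\Lambda=\bigcup_{0<\varepsilon\le1}(1-\varepsilon)\bar\Lambda$.

The controller knows the graph and the phases, and it observes $x(t)$. It also uses arbitrary nominal rates $\hat C_e>0$, for example $\hat C_e=1$. Let $\chi\ge1$ satisfy $\chi^{-1}\le C_e/\hat C_e\le\chi$ for all $e$. The controller does not need to know $\chi$.

## III. Adaptive MPC

The *workload* $w=Gx$ counts, for each movement, all passages through it that are still to be made by traffic now in the network. Since $w=x+Pw$, we have $0\le x\le w$, and (1) becomes

$$w(t+1)=\max\{w(t)-CS(u(t)),\,Pw(t)\}+a(t). \tag{2}$$

Algorithm 1 in Appendix A maintains an estimate $\hat P(t)$ of $P$. Each of its steps is either an *exploration* step or a *regular* step.

**Theorem 1.** Let Assumption 1 hold. For every initial state and every demand sequence, Algorithm 1 takes at most $N=2|\mathcal L_{\rm int}|$ exploration steps. Moreover, $0\le\hat P(t)\le\hat P(t+1)\le P$ for all $t$, and at every regular step
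$$(I-\hat P(t))^{-1}x(t)=w(t).$$

*Remark 2.* No method can always identify all parameters, since an empty network with zero demand reveals none of them. Theorem 1 recovers the workload, which is all that we need.

Let $\theta(t)=(I-\hat P(t))^{-1}\mathbf 1$. The controller keeps a threshold $\beta$, initially $0$, and a tolerance $\eta$, initially $1/(2m^2)$. At exploration steps both are left unchanged. At a regular step, $\beta(t)$ is the point nearest to $\beta(t-1)$ in the interval

$$\left[\max_e\frac{w_e(t)}{\theta_e(t)+1/m},\ \max_e\frac{w_e(t)}{\theta_e(t)+\eta}\right]. \tag{3}$$

If $\beta$ has just increased and its previous change was a decrease, we say that a *reversal* has occurred, and $\eta$ is then halved. The *excess workload* is $v(t)=[w(t)-\beta(t)\theta(t)]^+$. At a regular step, $u(t)$ is any solution of

$$\min_{u\in\mathcal U}\ \big|[v(t)-\hat CS(u)]^+\big|_2^2. \tag{4}$$

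*Remark 3.* Appendix D shows that $Pw\le\beta\theta$ at regular steps. By (2), the cost in (4) is therefore the squared distance from the next workload, predicted with nominal rates and zero demand, to the target set $\{w\le\beta\theta\}$. Problem (4) is a convex quadratic program that separates over the nodes. Computing $w$ and $\beta$ does require network-wide communication.

A constant is called *local* if it depends only on $m$, $\chi$, the smallest and largest nominal rates, and the number $\sigma$ of Appendix C. That number is a minimum over nodes of a quantity determined by the phases and rates of one node. Local constants thus do not depend on $R$, on the demand, or on how many intersections of given types the network contains.

**Theorem 2.** Let Assumption 1 hold. There is a local constant $K$ such that, with
$$\Gamma=Kg^2(N+1),\qquad \omega_\varepsilon(s,t)=\Gamma s\exp\Big(-\frac{\varepsilon t}{\Gamma(1+s)}\Big),$$
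system (1) under Algorithm 1 has the following properties for all $\varepsilon\in[0,1]$, all $x(0)\ge0$ and all $t\ge0$.

1. If $\lambda(s)\in(1-\varepsilon)\bar\Lambda$ for all $s<t$, then
$$\|x(t)\|\le\omega_\varepsilon(\|x(0)\|,t)+\Gamma\max_{s<t}\|\lambda(s)\|. \tag{5}$$
2. Let the demand be arbitrary. Let $x^*$ be any trajectory of (1) with the same demand and turn ratios, with saturation flow rates $(1-\varepsilon)C$, and with any initial state and control sequence. Then
$$\|x(t)\|\le\omega_\varepsilon(\|x(0)\|,t)+\Gamma\max_{s\le t}\|x^*(s)\|. \tag{6}$$
3. If $\chi$ is known and $\eta$ is instead held at $1/(2\chi m^2)$, both statements hold with any initial time $t_0$ in place of $0$.

If $R$ is known, exploration can be omitted. The theorem then holds with $N=0$ and without condition 3 of Assumption 1.

*Remark 4.* For $\varepsilon>0$, $\omega_\varepsilon$ is of class $\mathcal{KL}$, so (5) is input-to-state stability. It gives the estimate sought in [6, Theorem 2] for every constant $\lambda\in\Lambda$, with no offset. The same gain $\Gamma$ serves for all loads and for time-varying demand. With $\varepsilon=0$, (5) also gives bounded queues on the boundary of $\Lambda$.

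*Remark 5.* Taking $\varepsilon=0$ and $x^*(0)=x(0)$ in (6) gives, for every horizon $T$,
$$\max_{t\le T}\|x(t)\|\le2\Gamma\min_{u^*(\cdot)}\max_{t\le T}\|x^*(t)\|.$$
The minimizing control may use the true parameters and all future demand. Hence the controller keeps the queues bounded for every demand sequence for which this is possible at all. Part 3 adds recovery after every period of overload, at the price of knowing $\chi$.

## IV. Examples

We first show that the phase architecture matters for earlier controllers.

*Example 1.* Consider a two-way street with two pedestrian crossings. Traffic enters at either node, takes an internal link to the other node, and exits there. Each node has two phases: both directions green, and all red. Entry movements have $C_e=2$, internal movements have $C_e=1$, and both entry demands equal $\lambda\in(0,1)$. Assumption 1 holds, and the demand lies in $\Lambda$.

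The one-step MPC of [6], given the true parameters, minimizes up to a constant
$$\sum_{e\text{ entry}}(x_e(t)-C_eS_e(u))^2+\sum_{e\text{ internal}}x_e(t+1)^2.$$
Suppose both entry queues equal $p\ge2$ and both internal queues equal $q\ge1$. In terms of the green splits $s_1,s_2$, this cost is
$$(p-2s_1)^2+(p-2s_2)^2+(q-s_1+2s_2)^2+(q-s_2+2s_1)^2.$$
It is symmetric and strictly convex, so the minimizer is $s_1=s_2=s=(2p-q)/5$ whenever this number lies in $[0,1]$. The next state is $(p-2s+\lambda,\ q+s)$. Starting from $(2+\lambda,4)$, induction gives $s=2\lambda/5$ at every step, and
$$p(t)=2+\lambda+\lambda t/5,\qquad q(t)=4+2\lambda t/5.$$
The queues diverge for every $\lambda\in(0,1)$, so [6, Theorem 2] does not hold as stated.

Max-pressure control over the same phases also fails. The green phase has pressure $2p-q$ and the red phase has pressure $0$. Start from $(10,20)$ and break ties identically at both nodes. Then $2p-q$ changes by $2\lambda-5s$ and stays in $[-5,2]$, while $p+2q=50+\lambda t$. In particular $p\ge2$ and $q\ge1$ throughout, and both diverge.

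The reason is that the usual drift argument compares with a schedule that withholds green from movements of negative pressure. Such a schedule is available when the phases are closed under subsets, as is assumed in [7], but not here. Theorem 2 does not need this closure.

Next we show that two features of Theorem 2 cannot be improved.

*Example 2.* A single queue with $C=1$ and $\lambda=1-\varepsilon$ satisfies $x(t)\ge x(0)-\varepsilon t$ under any control. The time scale $\|x(0)\|/\varepsilon$ in $\omega_\varepsilon$ is therefore necessary.

Also, for $\varepsilon=0$, the peak of $x^*$ cannot be replaced by its eventual size. Take one node with four entry movements of unit rate and phases $\{1,3\}$ and $\{2,4\}$. Let $x(0)=(T,T,0,0)$, with no demand for $T$ steps. Under any controller $x_1(T)+x_2(T)\ge T$, so by symmetry we may assume $x_1(T)\ge T/2$. From then on, send unit demand to movement 4. Then $x_1+x_4\ge T/2$ forever. A clairvoyant controller serves $\{1,3\}$ for $T$ steps and $\{2,4\}$ afterwards, and has $\|x^*(t)\|=1$ for all $t\ge2T$.

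## V. Conclusions

Under Assumption 1, a one-step MPC with an adaptive workload threshold is input-to-state stable, with a gain that is uniform up to capacity. It needs no prior bounds on the demand or the parameters, and its peak queue is within a constant factor of the clairvoyant optimum.

The constant $K$ from our proof is large, and we make no claim about numerical performance. Whether $K$ can be made polynomial in $m$ is open. As in [6], learning relies on exact measurements and constant parameters. Noisy measurements, changing parameters and finite link storage remain to be treated.

## References

[1] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[2] P. Varaiya, "Max pressure control of a network of signalized intersections," *Transp. Res. Part C*, 2013.

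[3] A. Al Asif, C. Tan, V. V. Gayah and H. Liu, "A review of max-pressure traffic signal control algorithms: State of the art and research opportunities," arXiv:2611.04029, 2026.

[4] G. Nilsson, P. Hosseini, G. Como and K. Savla, "Entropy-like Lyapunov functions for the stability analysis of adaptive traffic signal controls," *IEEE CDC*, 2015.

[5] G. Nilsson and G. Como, "Generalized proportional allocation policies for robust control of dynamical flow networks," *IEEE Trans. Autom. Control*, 2022.

[6] Z. Li and K. Savla, "Adaptive model predictive control for traffic signal timing with unknown demand and parameters," arXiv:2503.10934, 2025.

[7] A. Sharifnassab, J. N. Tsitsiklis and S. J. Golestani, "Fluctuation bounds for the Max-Weight policy, with applications to state space collapse," arXiv:1810.09180.

[8] S. Lim, K. Jung and M. Andrews, "Stability of the Max-Weight protocol in adversarial wireless networks," arXiv:1201.3066.

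[9] Q. Liang and E. Modiano, "Minimizing queue length regret under adversarial network models," *Proc. ACM Meas. Anal. Comput. Syst.*, 2018.

[10] Y. Dai and L. Huang, "Adversarial network optimization under bandit feedback: Maximizing utility in non-stationary multi-hop networks," arXiv:2408.16215.

[11] Y. Liu, V. Y. F. Tan and Y. Xu, "Finite-time minimax bounds and an optimal Lyapunov policy in queueing control," arXiv:2506.18278.

[12] H. Liang, C. Tang and Y. Xu, "Finite-time queue peak laws in stochastic networks: Logarithmic scaling after geometric thresholds," arXiv:2606.18218, 2026.

[13] D. Gamarnik, "Stability of adaptive and nonadaptive packet routing policies in adversarial queueing networks," *SIAM J. Comput.*, 2003.

[14] E. Anshelevich, D. Kempe and J. Kleinberg, "Stability of load balancing algorithms in dynamic adversarial systems," *SIAM J. Comput.*, 2008.

[15] R. Fleischer and H. Koga, "Balanced scheduling toward loss-free packet queuing and delay fairness," *Algorithmica*, 2004.

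[16] S. Meyn, *Control Techniques for Complex Networks*, Cambridge University Press, 2007.

[17] P. Dupuis and H. Ishii, "On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications," *Stochastics Stochastics Rep.*, 1991.

[18] P. Krejčí, "Evolution variational inequalities and multidimensional hysteresis operators," in *Nonlinear Differential Equations*, Chapman & Hall/CRC, 1999.

[19] P. Krejčí and A. Vladimirov, "Lipschitz continuity of polyhedral Skorokhod maps," *Z. Anal. Anwend.*, 2001.

[20] H. D. Block and S. A. Levin, "On the boundedness of an iterative procedure for solving a system of linear inequalities," *Proc. Amer. Math. Soc.*, 1970.

## Appendix

### A. Algorithm

Number the internal links $i_0,\dots,i_{L-1}$. A link $i$ is *fed* at step $s$ if $x_{ki}(s)>0$ and $S_{ki}(u(s))>0$ for some $k$. This is observable, and it is equivalent to positive inflow into $i$. Let $\mathcal A(t)$ be the set of internal links fed at some step $s$ with $L\le s<t$.

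**Algorithm 1.** At each step $t$, observe $x(t)$, carry out item 1, and then carry out the first of items 2–4 that applies.

1. *Estimation.* If link $i$ was probed at step $t-1$, set
$$\tilde C_{ij}=\frac{x_{ij}(t-1)-x_{ij}(t)}{S_{ij}(u^\circ)}\quad\text{for all }j.$$
If step $t-1$ was the first step after its probe at which link $i$ was fed, let $(\hat R_{ij})_j$ be the probability vector proportional to
$$x_{ij}(t)-[x_{ij}(t-1)-\tilde C_{ij}S_{ij}(u(t-1))]^+. \tag{7}$$
Set $\hat P_{(i,j),(k,i)}(t)=\hat R_{ij}$ for $i\in\mathcal A(t)$, and set all other entries to zero.
2. *Probe (exploration).* If $t<L$, probe link $i_t$. Its start node runs a phase with no movement into $i_t$, and all other nodes use the uniform split.
3. *Discovery (exploration).* If $x_{ki}(t)>0$ for some movement $(k,i)$ with $i\in\mathcal L_{\rm int}\setminus\mathcal A(t)$, apply $u^\circ$.
4. *Regular step.* Compute $w(t)=(I-\hat P(t))^{-1}x(t)$, update $\beta$ and $\eta$ as in Section III, and apply a solution of (4).

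If $R$ is known, set $\hat P=P$ and use only item 4.

### B. A convex potential

**Lemma 1.** Let $F$ be a finite nonempty set of unit vectors in an inner product space of dimension at most $m$, with norm $|\cdot|$. Let $\mathcal W$ be the family of subspaces spanned by subsets of $F$, including $\{0\}$. Suppose $0<\sigma\le\operatorname{dist}(\xi,W)$ whenever $W\in\mathcal W$ and $\xi\in F\setminus W$. Put $\rho=(3/\sigma)^m$.

For each $D>0$ there is a 1-Lipschitz convex function $V$ with $|\delta|\le V(\delta)\le|\delta|+\rho D$. At every point $\delta$ it has a subgradient $p$ such that

- (a) if $\xi\in F$ and $\langle\xi,\delta\rangle\le D$, then $\langle\xi,p\rangle\le0$;
- (b) if $V(\delta)\ge2\rho D$, then $|p|\ge1/2$.

*Proof.* Taking $W=\{0\}$ shows that $\sigma\le1$. Let $r_k=(3/\sigma)^k-1$ and
$$V(\delta)=\max_{W\in\mathcal W}\sqrt{\operatorname{dist}(\delta,W)^2+r_{\dim W}^2D^2}.$$
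This function is positive, convex and 1-Lipschitz, and it satisfies the stated bounds. Let $W$ attain the maximum at $\delta$, let $k=\dim W$, and let $\pi$ be the projection of $\delta$ onto $W^\perp$. Then $p=\pi/V(\delta)$ is a subgradient. Since $|p|^2=1-r_k^2D^2/V(\delta)^2$, (b) follows.

For (a), comparing $W$ with $\{0\}$ gives $|\delta-\pi|\le r_kD$. Suppose $\langle\xi,\pi\rangle>0$. Then $\xi\notin W$, and comparing $W$ with $W+\mathbb R\xi$ gives
$$\frac{\langle\xi,\pi\rangle^2}{\operatorname{dist}(\xi,W)^2}\ge(r_{k+1}^2-r_k^2)D^2.$$
Hence $\langle\xi,\pi\rangle\ge\sigma(r_{k+1}-r_k)D\ge2(r_k+1)D$. It follows that $\langle\xi,\delta\rangle\ge(r_k+2)D>D$, which proves (a). ∎

### C. Drift of the one-step MPC

On the movements of one node, use the inner product
$$\langle p,q\rangle=\sum_e\frac{\hat C_e}{C_e}p_eq_e,$$
with norm $|\cdot|$. With $\alpha=\sqrt{\chi m}$, we have $\|q\|/\alpha\le|q|\le\alpha\|q\|$.

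Let $F$ consist of the unit vectors along the positive and negative coordinate directions and along the nonzero differences $CS^{l'}-CS^l$ of the node's phases. Let $\sigma>0$ be the largest number that satisfies the hypothesis of Lemma 1 at every node. Put
$$c_0=\frac{\min_e\hat C_e}{m},\qquad \kappa=\frac{\varepsilon c_0}{2\chi}.$$

**Lemma 2.** There is a local constant $H$ with the following property. For every $B\ge0$ there is a function $\Phi(v,y)\ge0$, defined for $v\ge0$ and $0\le y\le B\mathbf 1$, such that
$$\Phi(v,y)\le\alpha\|v\|,\qquad \|v\|\le\alpha\Phi(v,y)+HB. \tag{8}$$
Moreover, suppose that $a,v'\ge0$, $h\ge0$, $u^*\in\mathcal U$ and
$$y'=[y-(1-\varepsilon)CS(u^*)]^++a\le B\mathbf 1.$$
Write $\Phi=\Phi(v,y)$ and $\Phi'=\Phi(v',y')$.

- (a) If $v'\le v+a+h\mathbf 1$, then $\Phi'\le\Phi+\alpha B+\alpha h$.
- (b) If $u$ solves (4) at $v$ and $v'\le[v-CS(u)]^++a+h\mathbf 1$, then $\Phi'\le\Phi-\min\{\kappa,\Phi/\chi\}+\alpha h$.

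*Proof.* Problem (4) separates over the nodes, and the map $\Phi\mapsto\max\{\Phi-\kappa,(1-1/\chi)\Phi\}$ is nondecreasing. It therefore suffices to construct $\Phi$ at one node and then take the maximum over nodes. In (b), put $c=CS(u)$ and $r=[v-\hat CS(u)]^+$.

*Case 1: $\sqrt m\,B\le c_0/(2\chi)$.* Let $\Phi=[\,|v|_2-\chi\sqrt m\,B]^+$. Then (8) holds for any $H\ge\chi\sqrt m$, and (a) holds because $a\le B\mathbf 1$.

For (b), comparing $u$ with $u^\circ$ gives
$$|r|_2\le|[v-c_0\mathbf 1]^+|_2\le[\,|v|_2-c_0]^+.$$
Since $c\ge\hat CS(u)/\chi$, we also have $[v-c]^+\le(1-1/\chi)v+r/\chi$. Therefore
$$|v'|_2\le\max\{|v|_2-c_0/\chi,\ (1-1/\chi)|v|_2\}+\sqrt m\,(B+h).$$
Subtracting $\chi\sqrt m\,B$ and using $c_0/\chi-\sqrt m\,B\ge\kappa$ proves (b).

*Case 2: $\sqrt m\,B>c_0/(2\chi)$.* Apply Lemma 1 with $D=\alpha(B+\chi\max_e\hat C_e)$, and let
$$\Phi=[V(v-y)-2\rho D]^+.$$
We have $V(v-y)\le\alpha\|v\|+2\rho D$ and $\|v\|\le\alpha V(v-y)+B$. In this case $D/B$ is bounded by a local constant, so (8) follows.

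Let $p$ be the subgradient of Lemma 1 at a point $\delta\ge-B\mathbf 1$. Applying Lemma 1(a) to the negative and the positive coordinate directions gives, respectively,
$$p\ge0,\qquad p_e=0\ \text{ whenever }\delta_e\le0. \tag{9}$$
In particular, $V$ is nondecreasing on $\{\delta\ge-B\mathbf 1\}$. Under the hypothesis of (a), we have $v'-y'\le v-y+(B+h)\mathbf 1$. Monotonicity and the Lipschitz property then prove (a).

For (b), put
$$c^*=(1-\varepsilon)CS(u^*),\qquad \delta=v-y,\qquad \delta^+=[v-c]^+-[y-c^*]^+.$$
Since $v'-y'\le\delta^++h\mathbf 1$, we have $V(v'-y')\le V(\delta^+)+\alpha h$. Let $p$ be the subgradient at $\delta^+$. By (9), $p_e>0$ implies $v_e>c_e$, and hence $\delta_e-\delta_e^+\ge c_e-c_e^*$. Thus
$$V(\delta)-V(\delta^+)\ge\langle p,\delta-\delta^+\rangle\ge\langle p,c-c^*\rangle. \tag{10}$$

The partial derivative of the cost (4) with respect to $u_l$ is $-2\langle r,CS^l\rangle$. By optimality, $\langle r,CS^{l'}-CS^l\rangle\le0$ for all $l'$ whenever $u_l>0$. Also $|\delta^+-r|\le D$, by the choice of $D$. Lemma 1(a) therefore gives $\langle p,CS^{l'}-CS^l\rangle\le0$ for the same pairs $l,l'$.

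Consequently $u$ maximizes $\langle p,CS(\cdot)\rangle$. Comparing it with $(1-\varepsilon)u^*+\varepsilon u^\circ$ gives
$$\langle p,c-c^*\rangle\ge\varepsilon\langle p,CS(u^\circ)\rangle\ge\varepsilon c_0\sum_ep_e\ge2\kappa|p|.$$
By (10) and Lemma 1(b), either $V(\delta^+)<2\rho D$ or $V(\delta^+)\le V(\delta)-\kappa$. In both cases $\Phi'\le[\Phi-\kappa]^++\alpha h$, which implies (b). ∎

### D. Properties of the threshold

In this section $w(t)=Gx(t)$ and $v(t)=[w(t)-\beta(t)\theta(t)]^+$ at all times. By Theorem 1, these are the quantities that the controller computes at regular steps. The same theorem gives $\mathbf 1\le\theta(t)\le\theta(t+1)\le g\mathbf 1$.

**Lemma 3.** At a regular step $t$, with the value of $\eta$ used in (3),
$$\eta\beta(t)\le\|v(t)\|\le\beta(t)/m. \tag{11}$$
The left inequality is an equality if $\beta$ decreases at $t$. The right inequality is an equality if $\beta$ increases at $t$.

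Furthermore, with $h(t)=g[\beta(t)-\beta(t+1)]^+$,
$$v(t+1)\le\begin{cases}[v(t)-CS(u(t))]^++a(t)+h(t)\mathbf 1,&t\text{ regular},\\ v(t)+a(t)+h(t)\mathbf 1,&t\text{ exploration}.\end{cases} \tag{12}$$

*Proof.* The bounds (11) restate that $\beta(t)$ lies in the interval (3). A decrease ends at the right endpoint of this interval, and an increase ends at the left endpoint. This gives the two equalities.

At a regular step, $Pw=w-x=\hat Pw$. We also have $\hat P\theta=\theta-\mathbf 1$ and $\|\hat P\|\le m$. Hence, by (11),
$$Pw\le\hat P(\beta\theta+v)\le\beta(\theta-\mathbf 1)+\beta\mathbf 1=\beta\theta.$$
Substituting this into (2) gives
$$w(t+1)-\beta(t)\theta(t)\le[v(t)-CS(u(t))]^++a(t).$$
At an exploration step, use $w(t+1)\le w(t)+a(t)$ instead. In both cases (12) follows from $\beta(t+1)\theta(t+1)\ge\beta(t)\theta(t)-h(t)\mathbf 1$. ∎

### E. Proof of Theorem 1

During its probe at step $t$, link $i$ has no inflow and its end node uses the uniform split. Thus
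$$x_{ij}(t+1)=[x_{ij}(t)-C_{ij}S_{ij}(u^\circ)]^+.$$
For each $j$, either $\tilde C_{ij}=C_{ij}$, or the queue $(i,j)$ is now empty and stays empty until $i$ is next fed. In both cases (7) equals $R_{ij}$ times the inflow into $i$, which is positive. Hence $\hat R_{ij}=R_{ij}$.

It follows that $\hat P(t)$ is obtained from $P$ by setting to zero the rows $(i,j)$ with $i\notin\mathcal A(t)$. Since $\mathcal A(t)$ grows with $t$, the stated monotonicity holds. There are $L$ probes, and each discovery step adds a link to $\mathcal A$. There are therefore at most $2L$ exploration steps.

Now let $t$ be regular and put $\hat w=(I-\hat P(t))^{-1}x(t)$. Consider a movement $(k,i)$ with $i\in\mathcal L_{\rm int}\setminus\mathcal A(t)$. Since $t$ is regular, $x_{ki}(t)=0$.

We claim that row $(k,i)$ of $\hat P(t)$ vanishes. Otherwise $k\in\mathcal A(t)$ and $R_{ki}>0$, so $x_{ki}(s+1)>0$ for some $s$ with $L\le s<t$. Since $i$ has not been fed since then, $x_{ki}(t)>0$, a contradiction.

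Thus $\hat w_{ki}=0$ for every such movement. The matrices $P$ and $\hat P(t)$ differ only in the columns of these movements, so $P\hat w=\hat P(t)\hat w$. Therefore $(I-P)\hat w=x(t)$, that is, $\hat w=w(t)$. ∎

### F. Proof of Theorem 2

Fix a window $[t_0,t_f]$, with $t_0=0$ except in part 3. We prove the estimates at $t_f$.

*1) A reference sequence.* For a control sequence $u^*$, let $y(t_0)=0$ and
$$y(t+1)=[y(t)-(1-\varepsilon)CS(u^*(t))]^++a(t),\qquad B=\max_{t_0\le t\le t_f}\|y(t)\|.$$

For part 1, choose $u^*(t)$ with $(1-\varepsilon)CS(u^*(t))\ge a(t-1)$ for $t>t_0$. Then $y(t+1)=a(t)$, so $B\le g\max_{t_0\le s<t_f}\|\lambda(s)\|$.

For part 2, let $u^*$ be the control that generates $x^*$. Induction using (2) gives $y(t)\le Gx^*(t)$, so $B\le g\max_{t_0\le s\le t_f}\|x^*(s)\|$.

It therefore suffices to show that, for a local constant $K$,
$$\|x(t_f)\|\le\omega_\varepsilon(\|x(t_0)\|,t_f-t_0)+Kg(N+1)B. \tag{13}$$

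Let $t_1$ be the first regular step in the window. If there is none, then $t_f-t_0\le N$ and $\|x(t_f)\|\le g\|x(t_0)\|+NB$, which gives (13). Otherwise,
$$\|w(t_1)\|\le g\|x(t_0)\|+NB.$$

Write $\Phi(t)=\Phi(v(t),y(t))$. Lemmas 2 and 3 give
$$\Phi(t+1)\le\Phi(t)-\Delta(t)+\iota(t)+\alpha h(t). \tag{14}$$
Here $\Delta=\min\{\kappa,\Phi/\chi\}$ and $\iota=0$ at regular steps, while $\Delta=0$ and $\iota=\alpha B$ at exploration steps.

*2) A Lyapunov function.* Call a time $t\ge t_1$ *falling* if $\beta$ has changed during $(t_1,t]$ and its latest change was a decrease. Call it *rising* otherwise. In this proof, a reversal means a transition from falling to rising. For $t_0=0$ this agrees with the definition in Section III. Put $b=m(H+\alpha^2N)B$ and
$$M(t)=\begin{cases}\beta(t),&t\text{ falling},\\ \max\{\beta(t),\,m\alpha\Phi(t)+b\},&t\text{ rising},\end{cases}\qquad \Psi(t)=\Phi(t)+\alpha gM(t).$$

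At rising times, $\Psi\le2\alpha gM$. By (8), at all times
$$\|x\|\le\|v\|+g\beta\le\alpha\Psi+b. \tag{15}$$
By Lemma 3 and (8), whenever $\beta$ increases at time $t$,
$$\beta(t)=m\|v(t)\|\le m\alpha\Phi(t)+b. \tag{16}$$

If $t+1$ is falling, then $M(t+1)=\beta(t)-h(t)/g\le M(t)-h(t)/g$. This cancels the last term of (14) in $\Psi$. If $t$ and $t+1$ are both rising, then $h(t)=0$, and (14) and (16) give $M(t+1)\le M(t)+m\alpha\iota(t)$. So, unless there is a reversal at $t+1$,
$$\Psi(t+1)\le\Psi(t)-\Delta(t)+2m\alpha^2g\,\iota(t). \tag{17}$$

*3) Reversals.* Suppose there is a reversal at $t+1$, and let $s\le t$ be the time of the last decrease. Then $\beta(s)=\beta(t)=M(t)$, and the same $\eta$ is used in (3) at times $s$ and $t+1$. Lemma 3 and (8) give $\Phi(s)\le\alpha\eta\beta(t)$. Since $h=0$ on $[s,t]$, (14) gives
$$\Phi(t+1)\le\alpha\eta\beta(t)+\alpha NB.$$
Using (16), we obtain
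$$M(t+1)\le m\alpha^2\eta\,M(t)+2b. \tag{18}$$

Let $\eta^*=1/(2\chi m^2)=1/(2m\alpha^2)$. Call the reversal *early* if $\eta>\eta^*$, and *late* otherwise.

Since $\eta$ starts at $\chi\eta^*$ and is halved at each reversal, there are at most $k=\lceil\log_2\chi\rceil$ early reversals. They all precede the late ones. Up to the first late reversal, $\eta>\eta^*/2$. These facts also hold in part 3, where every reversal is late.

At an early reversal, $m\alpha^2\eta\le\chi/2$, so (18) gives
$$\Psi(t+1)\le\chi\Psi(t)+4\alpha gb.$$
At a late reversal, $m\alpha^2\eta\le1/2$ and $M(t)=\beta(t)<\beta(t+1)\le M(t+1)$. Then (18) gives $M(t+1)\le4b$, and so
$$\Psi(t+1)\le8\alpha gb.$$

*4) Decay.* Put $b_1=8\alpha^3gb$ and $Y=[\Psi-b_1]^+$. At a regular step with $\eta>\eta^*/2$, (11) and (8) give $M\le4m\alpha^3\Phi+4\alpha^2b$. Hence $Y\le5m\alpha^4g\,\Phi$, and
$$\Delta\ge\min\{\kappa,Y/Q\},\qquad Q=5\chi m\alpha^4g.$$

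Define $\varphi(Y)=Y-\min\{\kappa,Y/Q\}$. By (17) and step 3, each transition $t\to t+1$ is of one of four types.

1. Step $t$ is regular and no reversal follows. Then $Y(t+1)\le Y(t)$. If no late reversal has occurred yet, then $Y(t+1)\le\varphi(Y(t))$.
2. Step $t$ is an exploration step and no reversal follows. Then $Y$ increases by at most $2m\alpha^3gB$. These increases total at most $b_1$.
3. An early reversal follows. Then $Y(t+1)\le\chi(Y(t)+b_1)$.
4. A late reversal follows. Then $Y(t+1)=0$.

At $t_1$ we have $\beta\le\|w\|$ and $m\alpha\Phi\le\alpha^2\beta$, by (3), (8) and (11). Thus $M(t_1)\le\alpha^2g\|x(t_0)\|+2b$, and
$$Y(t_1)\le Y_0:=2\alpha^3g^2\|x(t_0)\|.$$

If a late reversal occurs in the window, then starting from the last one gives $Y(t_f)\le b_1$.

Suppose none occurs. Let $T=N+k+Q+\chi^kY_0/\kappa$, with $T=\infty$ if $\varepsilon=0$. The map $\varphi$ is nondecreasing and 1-Lipschitz. For $0\le A\le\chi^kY_0$ we have $\min\{\kappa,A/Q\}\ge A/T$, and hence $\varphi(A)\le A\exp(-1/T)$. Induction over the transitions now gives
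$$Y(t_f)\le\chi^k\big(Y_0\exp(-\tau/T)+(k+1)b_1\big),$$
where $\tau\ge t_f-t_0-N-k$ is the number of transitions of type 1.

Since $N+k\le T$, in either case
$$Y(t_f)\le\chi^k\Big(3Y_0\exp\big(-(t_f-t_0)/T\big)+(k+1)b_1\Big).$$

For a sufficiently large local constant $K_0$,
$$b_1\le K_0g(N+1)B,\qquad T\le\frac{K_0g^2(N+1)(1+\|x(t_0)\|)}{\varepsilon}.$$
Together with (15) and $\Psi\le Y+b_1$, this proves (13).

If $R$ is known, the same proof applies with $\hat P=P$ and $N=0$. Condition 3 of Assumption 1 was used only for the probes. ∎
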